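# When the Fridge Gets Expensive: How Much Can Storage Costs Hurt a Seller?

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist pre-announces daily prices for a good that buyers can store, at a cost, until it perishes after $d\ge2$ days. Ashari Ghomi, Borodin and Lev [1] noticed that more expensive storage can lower her optimal revenue. We ask by how much.

Multiplying a linear storage cost by $\kappa\ge1$ divides the optimal revenue by at most $2+\ln\min\{\kappa,d-1\}$, and this is tight up to an additive constant. If the good keeps a fraction $r$ of its value instead of perishing, the worst factor is within 3 of $(1-r)\ln\min\{\kappa,d-1\}$. For perishable goods, a small $(1+\epsilon)$-fold rise costs the seller a $\Theta(\sqrt\epsilon)$ share of her revenue in the worst case. Her revenue can dip any number of times as the cost grows, but it never exceeds the sum of her revenues at a lower and a higher cost.

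Finally, we let the cost be any non-decreasing function of storage time. The functions that can never be raised to the seller's detriment are exactly the subadditive ones. For a finite shelf-life, we determine up to a constant factor the worst loss from a rise to any given function.

## 1 Introduction

A seller whose customers value her product differently on different days would like to charge a different price each day. Storage stands in her way, since customers can buy on a cheap day and consume on an expensive one. One would therefore expect her to welcome anything that makes storage harder. For goods that last forever and have linear storage costs this is correct, as follows from Berbeglia et al. [3].

Ashari Ghomi, Borodin and Lev [1] showed that it fails for goods with a limited shelf-life. The seller may want low-value customers to buy early, so that the cheap goods expire before the high-value demand comes. Expensive storage takes this tool away. In their example the revenue falls from 1002 to 1001, while their general bounds allow it to fall by a factor of $d$, the shelf-life. We know of no work on the size of this effect, and in this paper we determine it.

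In Section 4 we show that for linear storage costs the worst factor is $\ln d$, up to an additive constant. This is also the most a seller can gain if her customers' storage becomes free. We further show how the factor depends on the size of the rise and on the value that expired goods retain. Small rises do disproportionate damage: for a perishable good with a long shelf-life, a 1% rise can cost the seller more than 6% of her revenue, though never 8%. In Section 5 we study the whole curve of revenue against storage cost, and show that it can have many shallow dips but only one deep one. In Section 6 we turn to non-linear costs, which explain both why the effect exists and why it is logarithmic.

## 2 Related Work

Pre-announced prices for storable goods were studied by Dudine et al. [6] for divisible goods and by Berbeglia et al. [3] for indivisible ones. The latter proved that with linear costs and unlimited shelf-life, some optimal prices induce no storage. Their idea of lowering each price until storing is pointless underlies our Lemma 4.1 and the first half of Theorem 6.1. They also consider costs that are non-linear in the quantity stored, whereas ours are non-linear in time. Besbes and Lobel [4] study committed prices when demand is stationary and customers can shift purchases within a window.

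The closest work is [1], whose model we use. It proves that revenue lies between $M/d$ and $M$, where $M$ is the revenue when storage is impossible. It also gives the example above, and finds non-monotone revenue curves in simulations. It does not consider the worst-case size of the drop.

Similar questions have been asked about other paradoxes. Roughgarden [10] determined the severity of Braess's paradox. Hart and Reny [9] showed that higher buyer values can lower multi-item revenue, and Rubinstein and Weinberg [11] bounded that effect for independent items.

We borrow two standard tools. One is the logarithmic comparison between a single price and discriminatory payments (e.g., [7]). The other is discounting all prices to retain buyers after a perturbation. This is attributed to Nisan in [2], gives the square-root continuity theorem of Hart and Nisan [8], and appears in randomized form in Chawla et al. [5]. Our Theorem 4.5 uses a capped random discount to obtain a multiplicative bound with the best leading constant.

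## 3 Model

A monopolist with unlimited supply announces prices $p_1,\dots,p_T\in[0,\infty]$, where $\infty$ means that nothing is sold that day. In both the single-buyer and the multi-buyer settings of [1], each unit of demand is optimized separately. We therefore describe a *market* as a finite non-empty collection of *units* $(t,v)$, each with a consumption day $t$ and a value $v>0$.

The shelf-life is $d\ge2$, so goods can be stored for at most $D=d-1$ days. Storage costs $c\ge0$ per unit per day. A unit of day $t$ that buys on day $s$, where $\max\{1,t-D\}\le s\le t$, has *outlay* $p_s+c(t-s)$. Only the *payment* $p_s$ goes to the seller. The unit chooses a day of least outlay, breaking ties toward less storage, and buys if the outlay is at most $v$. We write $e_t$ for this least outlay.

Let $R(c)$ be the seller's optimal revenue and $Q(y)$ the number of units of value at least $y$. We write $x^+=\max\{x,0\}$ and $H_n=\sum_{i\le n}1/i$.

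**Observation 3.1.** *If prices $q$ satisfy $q_{t+1}\le q_t+c$ for all $t$, then every unit $(t,v)$ with $v\ge q_t$ pays $q_t$. In particular, $R(c)\ge yQ(y)$ for all $y>0$.*

*Proof.* We have $q_s+c(t-s)\ge q_t$ for $s\le t$, so nobody stores. For the second claim, take the constant price $y$. ∎

## 4 Raising the Storage Cost in $d$-Day Shelf-Life

Throughout this section the cost rises from $c\ge 0$ to $c'\ge c$, with $c'>0$. We set $\kappa=c'/c\in[1,\infty]$ and $\lambda=\max\{cD,c'\}$, so that
$$\frac{c'D}{\lambda}=\min\{\kappa,D\}.$$
Fix any prices $p$, and let $e_t$ be the outlays under $p$ and the old cost $c$. We begin with two ways for the seller to respond to the rise. The first recovers the bottom part of every outlay.

**Lemma 4.1.** *The sum of $\min\{e_t,\lambda\}$ over all units $(t,v)$ with $v\ge e_t$ is at most $R(c')$.*

*Proof.* Let
$$b_t=\min_{1\le s\le t}\,\bigl(p_s+c(t-s)\bigr)$$
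be the least outlay when expiry is ignored. Then $b_{t+1}\le b_t+c$ and $b_t\le e_t$. If $b_t<e_t$, the minimum involves more than $D$ days of storage, so $b_t\ge cD$. Hence $b_t\ge\min\{e_t,cD\}$ in all cases.

The prices $q_t=\max\{b_t,\min\{e_t,c'\}\}$ therefore satisfy $q_{t+1}\le q_t+c'$ and $\min\{e_t,\lambda\}\le q_t\le e_t$. Apply Observation 3.1 at cost $c'$. ∎

The second response is a discount that compensates buyers for the extra cost.

**Lemma 4.2.** *Let $\delta(x)$ and $x-\delta(x)$ both be non-negative and non-decreasing on $[0,\infty)$. Replace every finite price $p_s$ by $p_s-\delta(p_s)$, and replace $c$ by $c'$. If a unit previously paid $\pi$ and stored for $a$ days, and $\delta(\pi)\ge(c'-c)a$, then it still buys and pays at least $\pi-\delta(\pi)$.*

*Proof.* The outlay on its old purchase day has not grown, so it still buys. Any day available to it with $p_s<\pi$ precedes the old purchase day, since otherwise it would have been strictly better. Such a day receives no larger a discount and suffers at least as much extra storage cost. It thus remains no better than the old day, and loses ties to it. So the unit buys on a day with $p_s\ge\pi$. ∎

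**Theorem 4.3.** *For a perishable good with linear storage costs, every market satisfies*
$$R(c')\ge\frac{R(c)}{2+\ln\min\{\kappa,D\}}.$$

*Proof.* Split each payment $\pi$ made under $p$ and $c$ into three parts:
$$\pi=\min\{\pi,\lambda\}+\int_\lambda^{c'D}\mathbf 1[\pi\ge y]\,dy+(\pi-c'D)^+. \tag{1}$$
The first parts sum to at most $R(c')$ by Lemma 4.1. Since no unit pays more than its value, Observation 3.1 bounds the sum of the second parts by
$$\int_\lambda^{c'D}Q(y)\,dy\le R(c')\ln\frac{c'D}{\lambda}.$$
For the third parts, use Lemma 4.2 with $\delta(x)=\min\{x,c'D\}$. Every unit with $\pi>c'D$ meets its condition and pays at least $\pi-c'D$. Hence these parts also sum to at most $R(c')$. ∎

For $d=2$ and $c=0$ the factor 2 is exact, as a reweighting of the example in [1] shows. Take $n$ units of value 1 on day 2 and one unit of value $n$ on day 3. With free storage, the prices $(1,\infty,n)$ earn $2n$. At cost 1, the day-2 units pay a positive amount only if $p_2\le1$, and then the last unit pays at most 2. So $R(1)\le n+2$.

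We next show that the bound is tight up to an additive constant for all parameters.

**Theorem 4.4.** *For every $d\ge2$ there is a market in which, for all $\kappa\in[1,\infty]$,*
$$\frac{R(1/\kappa)}{R(1)}\ge\ln\min\{\kappa,D\}-\frac52.$$

*Proof.* Let $n=\lfloor\sqrt D\rfloor$ and $L=d!$. Set $Q_k=\frac{L}{k(k+1)}$ for $1\le k\le n$, and $Q_{n+1}=0$. On day $D+k$ there are $Q_k-Q_{k+1}$ units of value $k^2$. There is no other demand.

Consider any prices at cost 1. Let $k$ be the least index whose units buy, say on day $s$ with $a$ days of storage, so that $p_s+a\le k^2$. For $j\ge k$, a unit of day $D+j$ buying on day $s$ would store for
$$a+j-k\le k^2+j-k\le j^2\le D$$
days. This option is thus available, and the unit pays at most $k^2+j-k$. The revenue is at most
$$k^2Q_k+\sum_{j>k}Q_j\le L\Bigl(\frac{k}{k+1}+\frac1{k+1}\Bigr)=L.$$
Hence $R(1)\le L$.

The total value in the market is
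$$V=\sum_{k=1}^n(2k-1)Q_k=L\Bigl(2H_{n+1}-3+\frac1{n+1}\Bigr)\ge L(\ln d-2),$$
because $H_{n+1}\ge\ln(n+1)+\frac12$ and $(n+1)^2\ge d$. Also $Q(y)\le Q_1=L/2$, and $Q(y)\le L/y$ by Observation 3.1. It follows that $V\le L(\frac12+\ln D)$, and that for every $K\ge0$,
$$\sum_{\text{units}}(v-K)^+=V-\int_0^KQ(y)\,dy\ge L\Bigl(\ln d-\frac52-\ln\max\{1,K\}\Bigr). \tag{2}$$

At cost $1/\kappa$, let $K=D/\kappa$. Charge $(k^2-K)^+$ on day $k$ for $k\le n$, and $\infty$ on all other days. A unit of day $D+k$ can only use days from $k$ onward, and if $k^2\ge K$ it can afford day $k$. It therefore pays at least $(k^2-K)^+$, and (2) completes the proof. ∎

### 4.1 Small Increases

The additive constants above hide what happens when $\kappa$ is close to 1. Here the loss behaves like a square root. Let $\kappa=1+\epsilon$ with $0<\epsilon\le\frac12$, and let $\eta=\sqrt{\epsilon/2}$.

**Theorem 4.5.** *For a perishable good with linear storage costs, every market satisfies $R((1+\epsilon)c)\ge R(c)/(1+\eta+\epsilon)$.*

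*Proof.* Draw $\xi$ uniformly from $[0,2\eta]\subseteq[0,1]$, and apply Lemma 4.2 with $\delta(x)=\min\{\xi x,\epsilon cD\}$.

Consider a unit that paid $\pi>0$ and spent $\sigma\le cD$ on storage, so that $e_t=\pi+\sigma$. The condition of the lemma fails only if $\xi\pi<\epsilon\sigma$. This has probability at most $\epsilon\sigma/(2\eta\pi)=\eta\sigma/\pi$, and then the seller loses at most $\pi$ on this unit. Otherwise she loses at most $\delta(\pi)$. Her expected loss on the unit is therefore at most
$$\eta\sigma+\min\{\eta\pi,\epsilon cD\}.$$
This is at most $\eta e_t$ and at most $(\eta+\epsilon)cD$, hence at most $(\eta+\epsilon)\min\{e_t,\lambda\}$. By Lemma 4.1 the total expected loss is at most $(\eta+\epsilon)R(c')$. The discounted prices earn at most $R(c')$, so the original prices earned at most $(1+\eta+\epsilon)R(c')$. ∎

The order $\sqrt\epsilon$ is tight for every shelf-life. The leading term $\eta$ is tight as $d\to\infty$ and $\epsilon\to0$.

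**Theorem 4.6.** *For every $d\ge2$ and $0<\epsilon\le\frac12$ there is a market with*
$$\frac{R(1)}{R(1+\epsilon)}\ge1+\frac{\eta}{1+\eta+8/D}.$$

*Proof.* Let $n=\lceil D/(2\eta)\rceil$, $P=\epsilon n$ and $W=d(P+D/2+2)$. Day 1 has $n$ units of value $P$. For $1\le j\le D$, day $1+j$ has one unit of value $P+j$. Call all of these the *low* units. Day $d+1$ has one unit of value $W$.

At cost 1, the prices $(P,\infty,\dots,\infty,W)$ earn $P(n+D)+W$. At cost $1+\epsilon$ there are two cases.

In the first case, the low unit of some day $1+j$ buys after day 1. The last unit can buy on the same day, so it pays at most $P+j+(1+\epsilon)(d-j)\le P+2d$. The low units have total value $P(n+D)+Dd/2$. The revenue is thus at most $Pn+W$.

In the second case, low units buy only on day 1, if at all. If day $1+j$ is the last day whose low units buy, then $p_1\le P-\epsilon j$. The low units then pay at most $(P-\epsilon j)(n+j)=\epsilon(n^2-j^2)\le Pn$. Again the revenue is at most $Pn+W$.

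The ratio is therefore at least $1+PD/(Pn+W)$. We have $\eta D\le P\le\eta D+\epsilon$ and $Pn\le D^2/2+2\eta D+\epsilon$. Since $\eta,\epsilon\le\frac12$,
$$Pn+W\le(1+\eta)D^2+\bigl(3\eta+\epsilon+\tfrac52\bigr)D+2\epsilon+2\le(1+\eta)D^2+8D.$$
Together with $PD\ge\eta D^2$, this gives the claim. ∎

### 4.2 $d$-Day Fractional Value

In the fractional model of [1], a good may be stored for more than $D$ days, at the same daily cost. It is then *stale* and worth $rv$, where $0\le r<1$. Each unit maximizes value minus outlay, with ties broken as before. We keep the notation $e_t$ for the least outlay on a good that is not stale. Observation 3.1 and Lemmas 4.1 and 4.2 hold with the same proofs, since an older good is never worth more.

**Theorem 4.7.** *In the fractional model with linear storage costs, the supremum of $R(c)/R(c')$ over all markets lies between*
$$(1-r)\ln\min\{\kappa,D\}-\tfrac52\qquad\text{and}\qquad(1-r)\ln\min\{\kappa,D\}+3.$$

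*Proof.* For the upper bound, take a unit $(t,v)$ that buys and pays $\pi$ under $p$ and $c$. With $b_t$ as in Lemma 4.1, we have $b_t\le v$ and $\pi\le b_t+x$, where $x=(\pi-b_t)^+$. Posting the prices $b$ shows that the terms $b_t$ sum to at most $R(c')$.

Suppose $x>0$. The unit passed over an option with utility at least $rv-b_t$ for one with a larger outlay. So it did not buy a stale good, its outlay is $e_t\le v$, and $v-e_t\ge rv-b_t$. Hence $x\le(1-r)v$.

Now split $x$ as in (1). Since $x\le\pi\le e_t$ and the unit stores for at most $D$ days, the first parts and the third parts each sum to at most $R(c')$, as before. The second parts sum to at most
$$\int_\lambda^{c'D}Q\Bigl(\frac y{1-r}\Bigr)dy\le(1-r)R(c')\ln\min\{\kappa,D\}.$$

For the lower bound, rescale money so that $c'=1$, and use the market of Theorem 4.4. At cost 1, storing for $d$ days costs more than any value, so still $R(1)\le L$.

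At cost $1/\kappa$, charge $((1-r)k^2-D/\kappa)^+$ on day $k\le n$ and $\infty$ otherwise. If the price of day $k$ is positive, a unit of day $D+k$ gets utility $rk^2$ from that day. No stale option gives more, so the unit buys on day $k$ or later and pays at least this price. By (2) with $K=D/(\kappa(1-r))$, the revenue is at least
$$(1-r)L\Bigl(\ln\min\{\kappa,D\}-\frac52+\ln(1-r)\Bigr).$$
The claim follows because $z(\frac52-\ln z)\le\frac52$ for $0<z\le1$. ∎

## 5 The Shape of the Revenue Curve

We return to perishable goods with linear costs. Theorem 4.4 shows that the curve $c\mapsto R(c)$ can fall steeply. It cannot, however, have a high peak between two low points.

**Theorem 5.1.** *In every market, $R(c)\le R(c_0)+R(c_1)$ whenever $c_0\le c\le c_1$.*

*Proof.* We may assume $c>0$. Fix prices $p$ with outlays $e_t$ at cost $c$. If the cost drops to $c_0$ and the prices are kept, every unit that bought still buys. Each day $s$ available to it has $p_s+cD\ge e_t$, so it pays at least $(e_t-cD)^+$. These amounts sum to at most $R(c_0)$. The remainders $\min\{e_t,cD\}$ sum to at most $R(c_1)$ by Lemma 4.1. ∎

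Thus, once the revenue has climbed from $x$ to more than $2x$, it never returns to $x$. The constant 2 cannot be improved.

**Theorem 5.2.** *As $d\to\infty$, there are markets with $R(1/D)\ge(2-o(1))\max\{R(0),R(1)\}$.*

*Proof.* Take the market of Theorem 4.4, delayed by $D$ days, and add a *ramp* on days $1,\dots,D$. The ramp units of day $t$ have value $t/D$, and days $t,\dots,D$ together have $DL/t$ units. The ramp has total value $LH_D$. No purchase day is available to both parts, so their optimal revenues add.

At cost $1/D$, the prices $t/D$ extract the ramp's whole value. With (2), this gives $R(1/D)\ge L(2\ln d-\frac52)$.

At cost 0, let $t$ be the first day whose ramp units buy. Every ramp unit then pays at most $t/D$, so the ramp yields at most $L$. Hence $R(0)\le L+V\le L(\frac32+\ln D)$. Finally, $R(1)\le LH_D+L\le L(2+\ln D)$. ∎

Smaller oscillations can be repeated any number of times, even over a very short horizon.

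**Theorem 5.3.** *Let $d=2$ and $T=4$. For every $k\ge1$ and $\gamma>0$ there are a market, a number $L>0$ and costs $c_1<c_1'<\dots<c_k<c_k'$ such that $R(c_j)\ge\frac72L$ and $R(c_j')\le(3+\gamma)L$ for all $j$.*

*Proof.* Take a large integer $m\ge3$, and let $B=m^2$, $L=2B^{k+1}$ and $\beta=B/(B-1)$. The market is as follows, where $i$ ranges over $1,\dots,k$.

| Day | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Value | $1$ | $B^i$ | $2B^i$ | $L$ |
| Number of units | $L$ | $L/B^i$ | $L/(2B^i)$ | $1$ |

At cost $c_j=B^j$, the prices $(1,B^j,\infty,L)$ earn at least $L$, $L$, $L/2$ and $L$ from the units of the four days.

Now consider any prices at cost $c_j'=mB^j$. All buying units of one day pay the same price, so each day yields at most $\beta L$. We show that some day yields at most $2\beta L/m$.

If $p_1>1$, day 1 yields nothing. Otherwise, let $s$ be the last of the days $1,2,3$ with $p_s\le c_j'$. Units of day $s+1$ pay at most $2c_j'$ each. If $s=3$, day 4 yields at most $2c'_j\le L/m$. If $s<3$, the outlay on day $s+1$ is at least $c_j'>2B^j$, so only units with $i>j$ buy. There are at most $\beta L/B^{j+1}$ of these, and they yield at most $2\beta L/m$.

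Hence $R(c_j')\le\beta(3+2/m)L$, which suffices for large $m$. ∎

## 6 General Storage Costs

A *storage cost function* is a non-decreasing $f:\{0,1,\dots\}\to[0,\infty]$ with $f(0)=0$. Storing a unit for $a$ days costs $f(a)$. The value $\infty$ represents expiry, and until then the good keeps its full value. Write $R_f$ for the optimal revenue. Given prices $p$, the least outlay is now $e_t=\min_{s\le t}(p_s+f(t-s))$.

We first characterize when a rise can hurt the seller.

**Theorem 6.1.** *The inequality $R_g\ge R_f$ holds for all markets and all storage cost functions $g\ge f$ if and only if $f(a+h)\le f(a)+f(h)$ for all $a,h$.*

*Proof.* Suppose $f$ is subadditive, and let $e$ be the outlays under $f$ and some prices. Then $e_{t+h}\le e_t+f(h)\le e_t+g(h)$. If the seller posts $e$ under $g$, nobody stores, and every previous buyer pays its whole former outlay.

Conversely, fix an $h$ for which subadditivity fails, and let $a$ be least with $f(a+h)>f(a)+f(h)$. Then $a,h\ge1$, and $f(a)$ and $f(h)$ are finite. Choose $\gamma>0$ with $f(a+h)\ge f(a)+f(h)+2\gamma$, and let $g=f+\gamma$ on positive storage times. Choose $v>f(a)$ and an integer $n>f(a)/\gamma$. The market has one unit of value $v$ on day $1+a$, and $n$ units of value $w=v+f(h)+2\gamma$ on day $1+a+h$.

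Under $f$, charge $v-f(a)$ on day 1, $w$ on the last day, and $\infty$ in between. The revenue falls short of the total value by exactly $f(a)$.

Under $g$ the shortfall is larger. If the first unit does not buy, it is at least $v$. If that unit stores for $a$ days, it is at least $f(a)+\gamma$. If that unit stores for $a'<a$ days, then by the minimality of $a$, the other units have an option with outlay at most
$$v-g(a')+g(a'+h)\le v+f(h)+\gamma=w-\gamma.$$
The shortfall is then at least $n\gamma$. ∎

A linear cost without expiry is subadditive, while no cost function with a finite shelf-life $d\ge2$ is. This accounts for the contrast between [3] and [1]. It also shows that expiry is not essential, since any strictly convex cost admits the effect.

We now determine its size. Let $g$ be finite exactly on $\{0,\dots,D\}$. Let $N$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain at least one of $g(1),\dots,g(D)$.

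**Theorem 6.2.** *The supremum of $R_f/R_g$ over all markets and all storage cost functions $f\le g$ lies between $\max\{1,(N-2)/10\}$ and $7N+3$.*

*Proof.* For the upper bound, fix prices $p$ with outlays $e$ under $f$. Consider the days $t$ with $e_t>0$ that have a buying unit. For each, let $\ell(t)$ be the largest $\ell$ with $g(\ell)\le e_t$. Call $t$ *near* if $e_t<2g(\ell(t))$, and *far* otherwise.

A near day has $e_t\in[2^i,2^{i+2})$ for one of the $N$ indices $i$. Under $g$, the constant price $2^i$ collects at least a quarter of the payments of all days with that index. Near days thus contribute at most $4NR_g$.

A far day with $\ell(t)=\ell$ satisfies $2g(\ell)\le e_t<g(\ell+1)$. If $\ell<\ell'$ both occur on far days, then $g(\ell')>2g(\ell)$. So at most $N+1$ values of $\ell$ occur. Fix one, and let $F$ be the set of its far days.

For $u\in F$, let $s(u)$ be the purchase day of its units, and let $\tau(u)=\max\{s(u),u-\ell\}$. We claim that
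$$e_t\le\tfrac32e_u\quad\text{whenever }\tau(u)\le t\le\tau(u)+\ell. \tag{3}$$
If $t\le u$, buying on day $s(u)$ shows that $e_t\le e_u$. If $t>u$, then $\tau(u)=s(u)$, and $e_t\le p_{s(u)}+f(\ell)\le e_u+g(\ell)\le\frac32e_u$.

Under $g$, charge $\min\{e_u/2:u\in F,\ \tau(u)=s\}$ on day $s$, with $\min\emptyset=\infty$. A previous buyer of a day $t\in F$ now has outlay at most $e_t/2+g(\ell)\le e_t<g(\ell+1)$. It therefore buys and stores for at most $\ell$ days. It pays $e_u/2$ for some $u$ to which (3) applies, and so pays at least $e_t/3$. Far days thus contribute at most $3(N+1)R_g$, proving the upper bound.

For the lower bound, $f=g$ gives the ratio 1, so assume $N\ge3$. Take one storage time from every second occupied interval. This gives $\ell_1<\dots<\ell_m$ with $m=\lceil N/2\rceil$ and $g(\ell_{i+1})>2g(\ell_i)>0$. Let $n=\lfloor m/2\rfloor\ge(N-2)/4$. For $k\le n$, put $\lfloor L/v_k\rfloor$ units of value $v_k=g(\ell_{2k})$ on day $D+k$, where $L$ is large.

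Let $f$ be zero on $\{0,\dots,D\}$ and infinite afterward. Charging $v_k$ on day $k$, and $\infty$ after day $n$, earns $(n-o(1))L$ as $L\to\infty$.

Under $g$, let $k$ be the least index whose units buy, and let them store for $a$ days. For $j>k$, the inequality $g(a)\le v_k$ gives $a<\ell_{2k+1}$, and hence $a+j-k\le\ell_{k+j}$. Since a unit of day $D+j$ can use the same purchase day, it pays at most
$$v_k+g(\ell_{k+j})\le\bigl(4^{-(j-k)}+2^{-(j-k)}\bigr)v_j.$$
So $R_g\le(1+\frac13+1)L$, and the supremum is at least $3n/7\ge(N-2)/10$. ∎

The logarithm in Section 4 therefore counts the scales spanned by the storage bills $c',2c',\dots,Dc'$. Moving to a flat storage fee loses at most a constant factor. Moving to a bill that doubles daily can lose a factor of order $d$, which is the most that the $M/d$ guarantee of [1] allows.

## 7 Conclusion and Future Directions

For a perishable good with linear storage costs, more expensive storage can divide the seller's revenue by $\ln d+O(1)$ and no more. We also determined, up to constants, how this loss depends on the size of the rise, on the value of stale goods, and on the form of the cost function.

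Several questions remain. Theorems 4.3 and 4.4 differ by an additive $9/2$, and we do not know the exact worst case for general $d$. The revenue can oscillate any number of times between two levels whose ratio is close to $7/6$, but not between levels whose ratio exceeds 2, and the threshold is open. We have also treated only goods that lose value in a single step, and it would be interesting to know which gradual decay curves allow an unbounded loss. Finally, our constructions use demand that changes sharply from day to day. The drops are likely to be smaller under valuations like those simulated in [1], and proving this would complement our worst-case bounds.
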